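\documentclass[11pt,a4paper]{article}
\usepackage{lmodern}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{An exponential lower bound for the standard infeasible\\ Interior Point Method with early stopped Krylov solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Krylov solver inside an interior point method (IPM) is normally stopped early, above all in the first outer iterations, in the expectation that later iterations will correct the errors. This paper shows that the correction can take exponentially long, whichever stopping criterion is used. The method considered is the standard infeasible path-following IPM, with one stepsize, an Armijo condition on the complementarity and no regularization. Ill conditioned linear programs with $n$ variables, $m$ constraints and polynomial encoding length are constructed, on which exact directions reach an accuracy $\varepsilon=2^{-\mathrm{poly}(n)}$ in polynomially many iterations. Suppose that, in the early outer iterations, the Conjugate Gradient (CG) method is started from zero, uses preconditioners with condition number at most $2^{n^3}$ and is stopped, by any rule, within $0.99m$ iterations. Then the same accuracy requires $2^{\Omega(n)}$ outer iterations, even if all later systems are solved exactly. The bound applies to the usual residual tests and to the indicator-based criteria of Zanetti and Gondzio, whose polynomial complexity was left open. It also holds for MINRES on the augmented system, under an absolute residual test and a boundedness assumption. Finally, for unpreconditioned CG with a tolerance proportional to the complementarity and a dual feasible starting point, the worst-case dependence on the accuracy is shown to be $1/\varepsilon$, up to logarithmic factors.
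\end{abstract}

\noindent\textbf{Keywords}: Linear Programming, Interior Point Methods, Conjugate Gradient, MINRES, Stopping criterion, Lower bounds.

\section{Introduction}

The infeasible primal-dual path-following method \cite{kmm,zhang} is the model for many Interior Point Method (IPM) codes. With exact Newton directions, and a starting point that dominates an optimal pair $(x^*,s^*)$, it reduces the complementarity measure $\mu$ of a linear program (LP) to $\varepsilon$ in $\mathcal O(n^2\log(\mu^0/\varepsilon))$ iterations, however ill conditioned the constraint matrix $A$ is \cite{wright}. For large problems the directions are often computed by the Conjugate Gradient (CG) method \cite{hs} or by MINRES \cite{minres}, and one has to decide when to stop these solvers.

The usual tests compare the residual of the linear system with its right hand side, with the current infeasibility or with $\mu$ (e.g.\ \cite{bellavia,cafieri,fjm}). Global convergence results are available for such tests \cite{baryamureeba,bellavia,fjm}. Polynomial bounds have been obtained under conditions that use more information about $A$, such as a norm or a tolerance adapted to it \cite{korzak,mizuno_jarre}, a basis \cite{aljeiroudi,monteiro_oneal,schork}, or exact feasibility of the iterates \cite{gondzio}.

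Zanetti and Gondzio \cite{zg} proposed to judge an inner iterate by its effect on the IPM convergence indicators, and reported large savings. Their theoretical criterion accepts a direction if it reduces the infeasibilities and changes each variable by at most $M$ times its value. They proved that such a direction allows a stepsize of order $M^{-2}$, and argued that $M=\mathcal O(n^q)$ should be attainable, since every inexact iterate can be regarded as the starting point of an exact method. They left open whether a Krylov solver delivers such directions, how large $M$ must be, and whether the resulting method is polynomial.

This paper answers the last question negatively, and shows that a different criterion would not help. A family of LPs of polynomial encoding length is constructed, on which the exact method is polynomial. Suppose that the solves in the early outer iterations use at most $0.99m$ CG iterations, from a zero initial guess and with any preconditioners of condition number at most $2^{n^3}$. Then $2^{\Omega(n)}$ outer iterations are needed to reach an accuracy $2^{-\mathrm{poly}(n)}$, no matter how the later systems are solved (Theorem~\ref{thm_cg}). Nothing else is assumed about the stopping rule, which may even know the solution. Since CG terminates in $m$ iterations, a criterion that guarantees polynomial complexity must sometimes run it almost to the end. On these problems it must do so although the relative residual has long since dropped below $2^{-n^3}$. It follows that the method of \cite{zg} with $M=n^q$, $q>1$, can reach a point where even the exact direction is rejected (Corollary~\ref{cor_tests}). A similar bound holds for MINRES with an absolute residual test and bounded iterates (Theorem~\ref{thm_minres}).

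The paper also determines the price of the test that stops CG when the residual falls below a small multiple of $\mu$. From a dual feasible point, the IPM with the largest admissible stepsizes needs $\mathcal O(1/\varepsilon)$ iterations. Without preconditioning, $\Omega(1/(\varepsilon\log^6(1/\varepsilon)))$ iterations are necessary on problems with $\mathcal O(\log(1/\varepsilon))$ variables (Theorems~\ref{thm_lower} and~\ref{thm_upper}).

The lower bounds combine two effects. A truncated Krylov solver leaves one multiplier almost unchanged while $\mu$ decreases. Once $\mu$ is small, that multiplier can only be corrected by following the boundary of a polygon with exponentially many vertices. The second effect has well known relatives: parametric LPs can have exponentially many breakpoints \cite{murty}, and interior trajectories close to the boundary can imitate the simplex method \cite{megiddo_shub}. The polygon comes from the tent map description of a parabola \cite{beach,yarotsky}, which is akin to the construction in \cite{btn}. The exponential bounds of \cite{abgj,agv} are of a different nature: they concern the exact central path and need data with exponentially many digits, so they exclude only strongly polynomial complexity.

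All results are worst-case statements in exact arithmetic. In the examples, $A$ has exponentially small singular values and the optimal multiplier $y^*$ is much larger than the starting point. Regularized methods, methods that allow $\mu$ to increase, and preconditioners that capture those singular values are not covered.

Section~\ref{sec_ipm} specifies the class of methods. Section~\ref{sec_problem} presents the problems and shows that one wrong multiplier cannot be corrected quickly. Section~\ref{sec_stop} proves that early stopping produces such a multiplier. Section~\ref{sec_sharp} gives the sharp dependence on the accuracy.

\paragraph{Notation}
The vector of ones is $e$, the Euclidean norm is $\|\cdot\|$, and $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$. The outer iteration index $k$ is dropped when possible. The letter $C$ stands for positive constants that depend only on the fixed parameters $\gamma$, $\beta$, $\sigma_{\min}$ of the method (and on $\eta$ in Section~\ref{sec_sharp}); its value may change between occurrences. The size parameter $d$ is always assumed to exceed a constant of this kind.

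\section{Interior Point Method}
\label{sec_ipm}

Let $A\in\mathbb R^{m\times n}$ have full row rank, and take the pair of LPs
\[
\min\ c^Tx\quad\text{s.t. } Ax=b,\ x\ge0,\qquad\qquad \max\ b^Ty\quad\text{s.t. } A^Ty+s=c,\ s\ge0.
\]
At a point with $x,s>0$, put $\mu=x^Ts/n$, $\Theta=XS^{-1}$ and
\[
r_P=b-Ax,\qquad r_D=c-A^Ty-s,\qquad r_\mu=\sigma\mu e-XSe.
\]
The exact Newton direction satisfies $A\Delta x=r_P$, $A^T\Delta y+\Delta s=r_D$ and
\begin{equation}\label{third}
S\Delta x+X\Delta s=r_\mu.
\end{equation}
In the normal equations approach, $\Delta y$ is an approximate solution of
\begin{equation}\label{normal}
H\Delta y=f,\qquad H=A\Theta A^T,\qquad f=r_P+A\Theta r_D-AS^{-1}r_\mu=b+A\Theta r_D-\sigma\mu AS^{-1}e,
\end{equation}
and the direction is completed by
\begin{equation}\label{complete}
\Delta s=r_D-A^T\Delta y,\qquad \Delta x=S^{-1}r_\mu-\Theta\Delta s.
\end{equation}
If $\xi=f-H\Delta y$ is the residual, a step $\alpha$ changes the infeasibilities into
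\begin{equation}\label{newres}
r_P(\alpha)=(1-\alpha)r_P+\alpha\xi,\qquad r_D(\alpha)=(1-\alpha)r_D.
\end{equation}
Alternatively, one approximately solves the augmented system
\begin{equation}\label{augmented}
\begin{bmatrix}-\Theta^{-1}&A^T\\A&0\end{bmatrix}\begin{bmatrix}\Delta x\\\Delta y\end{bmatrix}=\begin{bmatrix}r_D-X^{-1}r_\mu\\r_P\end{bmatrix}
\end{equation}
and obtains $\Delta s$ from \eqref{third}. In both approaches \eqref{third} holds exactly.

The iterates are kept in the neighbourhood
\begin{equation}\label{nbhd}
x,s>0,\qquad x_js_j\ge\gamma\mu\ \ \forall j,\qquad \|r_P\|\le\beta\|r_P^0\|\mu/\mu^0,\qquad \|r_D\|\le\beta\|r_D^0\|\mu/\mu^0,
\end{equation}
and satisfy the Armijo condition
\begin{equation}\label{armijo}
\mu^{k+1}\le(1-0.01\alpha_k)\mu^k,\qquad\text{so that}\qquad \sum_{i<k}\alpha_i\le100\log(\mu^0/\mu^k).
\end{equation}
Algorithm~\ref{alg} collects these requirements. A \emph{run} is any sequence that it can produce, so the lower bounds hold for all choices of centering parameters and stepsizes.

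\renewcommand{\thealgorithm}{IPM}
\begin{algorithm}[h]
\small
\caption{Standard infeasible path-following method}\label{alg}
\textbf{Input:} $\gamma\in(0,1)$, $\beta\ge1$, $\sigma_{\min}\in(0,1/2)$, a point $(x^0,y^0,s^0)$ satisfying \eqref{nbhd}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Pick $\sigma_k\in[\sigma_{\min},1]$ and a direction satisfying \eqref{third}
\State Move along it by a stepsize $\alpha_k\in[0,1]$ for which \eqref{nbhd} and \eqref{armijo} hold
\EndFor
\end{algorithmic}
\end{algorithm}

Two known results are used. The first is \cite[Chapter 6]{wright}. Let $(x^0,y^0,s^0)=(\zeta e,0,\zeta e)$, with $\zeta\ge\|(x^*,s^*)\|_\infty$ for some optimal solution. Then exact directions, with $\sigma_k\le1/2$ and the largest admissible stepsizes, give $\mu^k\le\varepsilon$ in $\mathcal O(n^2\log(\mu^0/\varepsilon))$ iterations.

The second concerns Algorithm IPM-I of \cite{zg}. This instance of Algorithm~\ref{alg} also imposes $x_js_j\le\mu/\gamma$, takes the largest admissible stepsize, and accepts a direction when
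\begin{equation}\label{zgtest}
\|X^{-1}\Delta x\|_\infty,\ \|S^{-1}\Delta s\|_\infty\le M,\qquad \|r_P(\alpha)\|\le(1-\omega\alpha)\|r_P\|,\qquad \|r_D(\alpha)\|\le(1-\omega\alpha)\|r_D\|.
\end{equation}
Here $M\ge1$, $\alpha$ is the stepsize, and both $0.99-\sigma$ and $\omega+\sigma-1$ are bounded below by positive constants. By \cite[Lemma 1]{zg}, an accepted direction allows a stepsize $\Omega(M^{-2})$. Thus $\mathcal O(M^2\log(\mu^0/\varepsilon))$ iterations suffice, provided that a direction is accepted every time.

For a symmetric system $Kv=f$ and a symmetric positive definite preconditioner $P$, let $\mathcal K_0=\{0\}$ and
\[
\mathcal K_j=\mathrm{span}\{(P^{-1}K)^iP^{-1}f:\ 0\le i<j\}.
\]
Krylov solvers are always started from zero, so their $j$-th iterate $v_j$ lies in $\mathcal K_j$. Its residual is $\xi_j=f-Kv_j$. Since scaling $P$ has no effect, its smallest eigenvalue is taken to be $1$. MINRES minimizes the $P^{-1}$-norm of the residual over $\mathcal K_j$. For CG \cite{hs}, $v_j$ is the $K$-orthogonal projection of the solution onto $\mathcal K_j$, and in particular
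\begin{equation}\label{galerkin}
v_j^TKv_j=f^Tv_j.
\end{equation}
Moreover, the CG residuals are $P^{-1}$-orthogonal, and $\mathcal K_j$ is spanned both by $v_1,\dots,v_j$ and by $P^{-1}\xi_0,\dots,P^{-1}\xi_{j-1}$.

\section{Slow convergence of the outer iterations}
\label{sec_problem}

This section describes the test problems and identifies points of the neighbourhood from which every run is exponentially long. The linear solver plays no role yet.

\subsection{The test problems}

The parameters are integers $d$, $L\ge0$ and $\zeta\in[1,2^n]$, and a number $\rho\in(0,1)$. The dimensions are $m=d+1+L$ and $n=2d+1+L$. Start from the following dual problem in the variables $\hat y=(u_0,\dots,u_d,z_1,\dots,z_L)$:
\begin{equation}\label{lp}
\begin{aligned}
\max\quad& u_0-\sum_{i=1}^d4^{-i}u_i+\rho\sum_{l=1}^Lz_l\\
\text{s.t.}\quad& \pm2u_{i-1}-u_i\le1\quad(i=1,\dots,d),\qquad u_d\le1,\qquad z_l\le\zeta\quad(l=1,\dots,L).
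\end{aligned}
\end{equation}
Write the $2d+1$ constraints on $u$ as $B^Tu\le e$, and let $h=(1,-4^{-1},\dots,-4^{-d})$. The data of \eqref{lp} are $\hat A=\mathrm{diag}(B,I)$, $\hat b=(h,\rho e)$ and $c=(e,\zeta e)$. Subscripts $B$ and $Z$ denote the two blocks of a vector in $\mathbb R^n$. Since $BB^T=\mathrm{diag}(8,10,\dots,10,3)$,
\begin{equation}\label{wellcond}
I\preceq\hat A\hat A^T\preceq10I.
\end{equation}

Each row of $\hat A$ is now given a \emph{level}: $0$ for the rows of $u_1,\dots,u_d$, $l$ for the row of $z_l$, and $L+1$ for the row of $u_0$. Let $D$ be diagonal, with entry $\rho^l$ in the rows of level $l$. The test problem $\mathrm{LP}(d,L,\rho)$ has data
\[
A=D\hat A,\qquad b=D\hat b,\qquad c,
\]
and all runs on it start from $(\zeta e,0,\zeta e)$. For an iterate $(x,y,s)$, the vectors $u$ and $z$ are defined by $(u,z)=Dy$. The quantity to follow is $t=u_0$, which starts at $0$.

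An optimal solution has $u=e$ and $z=\zeta e$, so that $t=1$. Its primal variables are $2\cdot4^{-i}$ for the constraint $2u_{i-1}-u_i\le1$, zero for $-2u_{i-1}-u_i\le1$, $4^{-d}$ for $u_d\le1$, and $\rho$ for $z_l\le\zeta$. Feasibility and complementarity follow by substitution. Thus $\|(x^*,s^*)\|_\infty=4$, and \emph{the bound for exact directions applies whenever $\zeta\ge4$}.

On the set $\mathcal U=\{u:B^Tu\le e\}$ one has $2|u_{i-1}|\le1+u_i$. By backward induction, $\|u\|_\infty\le1$, and all slacks are at most $4$. As $\mathcal U$ is bounded, $B$ has a positive null vector, so the primal problem is strictly feasible. The point $y=0$ is strictly dual feasible.

All entries of $r_P^0$ and $r_D^0$ are at most $3\zeta$ in modulus, and $\mu^0=\zeta^2$. Hence \eqref{nbhd} gives
\begin{equation}\label{resbound}
\|r_P\|,\ \|r_D\|\le3\beta\sqrt n\,\mu/\zeta.
\end{equation}
Finally, define
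\begin{equation}\label{thresholds}
\bar\mu=4^{-d}/n,\qquad \varepsilon=\rho^{L+1}/n.
\end{equation}
The iterations with $\mu^k>\bar\mu$ form the \emph{first stage} of a run.

\subsection{Correcting a wrong multiplier}

For $x_B\ge0$, define $\lambda\in\mathbb R$ and $r\in\mathbb R^d$ by
\[
Bx_B=(\lambda,\ h_1-r_1,\ \dots,\ h_d-r_d),
\]
and let $\pi$ be the point of $[-1,1]$ closest to $\lambda$. Notice that $|\lambda|\le2e^Tx_B$. At an iterate, $r$ is the level $0$ part of $r_P$, and the level $L+1$ entry of $r_P$ is $\rho^{L+1}(1-\lambda)$. The first lemma says that a dual point which is almost complementary to $x_B$ has $u_0$ close to $\pi$.

\begin{lemma}\label{lem_parabola}
For all $x_B\ge0$ and $u\in\mathcal U$,
\[
(u_0-\pi)^2\le2x_B^T(e-B^Tu)+4\|r\|_1+4^{-d}.
\]
\end{lemma}
\begin{proof}
Let $F(u)=\sum_{i=1}^d4^{-i}(1+2u_i)$. Multiplying $4u_{i-1}^2\le1+2u_i+u_i^2$ by $4^{-i}$ and summing gives
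\[
u_0^2\le F(u)+4^{-d}u_d^2.
\]
Equality holds for the point $w\in\mathcal U$ defined by $w_0=\pi$ and $w_i=2|w_{i-1}|-1$. Therefore $F(u)\ge u_0^2-4^{-d}$ and $F(w)\le\pi^2$. Using $B^Tw\le e$ and $(\lambda-\pi)(\pi-u_0)\ge0$,
\begin{align*}
x_B^T(e-B^Tu)&\ge(Bx_B)^T(w-u)\ge\lambda(\pi-u_0)+\tfrac12\big(F(u)-F(w)\big)-2\|r\|_1\\
&\ge\pi(\pi-u_0)+\tfrac12(u_0^2-\pi^2-4^{-d})-2\|r\|_1.
\end{align*}
The last expression equals $\frac12(u_0-\pi)^2-\frac124^{-d}-2\|r\|_1$.
\end{proof}

Equation \eqref{third} makes each dual iterate almost complementary to the previous primal iterate. Consequently, $t$ moves very slowly after the first stage.

\begin{lemma}\label{lem_trap}
Suppose that a run on $\mathrm{LP}(d,L,\rho)$ contains an iterate with $\mu\le\bar\mu$ and $|t|\le1/8$.
\begin{enumerate}
\item[(i)] Then $\mu^k>\varepsilon$ for all $k\le2^d/C$.
\item[(ii)] If all directions have the form \eqref{complete}, then $\mu^k>\varepsilon$ for all $k\le4^d/\big(Cn\log(\mu^0/\varepsilon)\big)$.
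\end{enumerate}
\end{lemma}
\begin{proof}
Let $k_1$ be the index of that iterate, and let $k_2\le\infty$ be the first later index with $|t|>1/4$. Put $\chi=3\beta4^{-d}$. By \eqref{resbound}, $\|r\|_1\le\chi$ and $\|r_D\|_\infty\le\chi$ from iteration $k_1$ onwards.

Fix an iterate with $k_1\le k<k_2$. Since $u/(1+\chi)\in\mathcal U$,
\[
e^Tx_B=u^TBx_B+x_B^Ts_B+x_B^T(r_D)_B\le\tfrac12e^Tx_B+(1+\chi)(\tfrac13+\chi)+4^{-d}+\chi e^Tx_B,
\]
and so $e^Tx_B\le1$. Now take any pair $(\tilde u,\tilde s)$ with
\begin{equation}\label{pair}
\tilde s\ge0,\qquad \|e-B^T\tilde u-\tilde s\|_\infty\le\chi,\qquad x_B^T\tilde s\le2\cdot4^{-d}.
\end{equation}
The point $\tilde u/(1+\chi)$ belongs to $\mathcal U$ and its slack is at most $\tilde s+2\chi e$. Lemma~\ref{lem_parabola} then gives
\begin{equation}\label{close}
|\tilde u_0-\pi|\le C2^{-d}.
\end{equation}

The current pair $(u,s_B)$ satisfies \eqref{pair}, hence $\pi<1/2$ and $\lambda<1/2$. Thus $\|r_P\|>\rho^{L+1}/2$, and \eqref{resbound} gives $\mu^k>\varepsilon$. As $\mu$ is nonincreasing, $\mu^k>\varepsilon$ for all $k<k_2$. It remains to bound $k_2$ from below when it is finite.

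(i) Summing the equations \eqref{third} yields
\[
(x^k)^Ts^{k+1}+(x^{k+1})^Ts^k=\big(2-\alpha_k(1-\sigma_k)\big)n\mu^k\le2\cdot4^{-d}.
\]
Hence the next pair $(u^{k+1},s_B^{k+1})$ also satisfies \eqref{pair}, and $|t^{k+1}-t^k|\le C2^{-d}$ by \eqref{close}. Since $|t|$ grows by at least $1/8$ between $k_1$ and $k_2$, the claim follows.

(ii) Let $N_k=1+\|S^{-1}\Delta s\|_\infty$, and let $\Delta u$, $\Delta t$ be the relevant parts of $D\Delta y$. The pair $(u,s_B)+(\Delta u,\Delta s_B)/N_k$ has slack between $0$ and $2s_B$, and residual $(1-1/N_k)(r_D)_B$. It satisfies \eqref{pair}, so $|\Delta t|\le C2^{-d}N_k$. By the proof of (i), $|t^{k_2-1}|\ge3/16$. With all sums taken over $k_1\le k\le k_2-2$, it follows that
\begin{equation}\label{length}
\sum\alpha_kN_k\ge2^d/C.
\end{equation}
For a component $j$, put $\phi=\Delta s_j/s_j$ and $\psi=\sigma\mu/(x_js_j)-1$. Then $|\psi|\le1/\gamma$ and $\Delta x_j/x_j=\psi-\phi$, so
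\[
\log\frac{x_j^{k+1}s_j^{k+1}}{x_j^ks_j^k}\le\alpha_k\psi+\alpha_k^2\phi(\psi-\phi)\le\frac{2\alpha_k}{\gamma^2}-\frac{\alpha_k^2\phi^2}2.
\]
The product $x_js_j$ is at most $1$ at iteration $k_1$ and at least $\gamma\varepsilon$ at iteration $k_2-1$. Summing over $k$ and $j$, and using \eqref{armijo}, gives $\sum\alpha_k^2N_k^2\le Cn\log(\mu^0/\varepsilon)$. The claim follows from \eqref{length} and the Cauchy--Schwarz inequality.
\end{proof}

The next estimate shows that a direction which hardly changes $t$ gives no warning of this difficulty.

\begin{lemma}\label{lem_energy}
Consider an iterate with $|t|\le1/4$ and $x_Z\ge\rho e$, reached by directions of the form \eqref{complete}. Let $\Delta y$ be any vector, completed by \eqref{complete}, and put $E=\Delta y^TH\Delta y$. Then
\begin{gather}
f^T\Delta y\le Cn\big(\zeta^2|\Delta t|+\sqrt{\mu E}\big),\label{energy}\\
\|X^{-1}\Delta x\|_\infty,\ \|S^{-1}\Delta s\|_\infty\le C\big(n+\sqrt{E/\mu}\big).\label{relative}
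\end{gather}
\end{lemma}
\begin{proof}
By \eqref{newres} and \eqref{nbhd}, $(r_D)_Z=0$ and $(r_D)_B=-\vartheta e$, with $0\le\vartheta\le\min(\zeta-1,\beta\mu)$. Thus $u/(1+\vartheta)\in\mathcal U$ and $s_B\le4\zeta e$. By \eqref{resbound},
\[
(1+\vartheta)e^Tx_B=x_B^Ts_B+u^TBx_B\le n\mu+\tfrac12e^Tx_B+(1+\vartheta)\big(\tfrac13+3\beta n\mu/\zeta\big),
\]
so $e^Tx_B\le1+Cn\mu/(1+\vartheta)$. It follows that
\[
|1-\lambda|\le Cn\zeta^2,\qquad \|\Theta^{1/2}r_D\|\le\vartheta\|x_B\|/\sqrt{\gamma\mu}\le Cn\sqrt\mu.
\]
Also, $x_js_j\ge\gamma\mu$ implies
\begin{equation}\label{rmu}
\|(XS)^{-1/2}r_\mu\|^2\le2n\mu/\gamma.
\end{equation}
Let $g=A^T\Delta y$, so that $E=\|\Theta^{1/2}g\|^2$. From \eqref{normal},
\[
f^T\Delta y=(1-\lambda)\Delta t+\sum_{i=1}^dr_i\Delta u_i+(\rho e-x_Z)^Tg_Z+g^T\Theta r_D-g^TS^{-1}r_\mu.
\]
The first term and the last two are bounded by the estimates above. For the second term, use \eqref{resbound} and $\|\Delta u\|\le\|g_B\|\le4\zeta\sqrt{E/(\gamma\mu)}$. The third is at most $\sum_jx_j|g_j|\le\sqrt{n\mu E}$. This proves \eqref{energy}.

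Finally, $\sqrt{\gamma\mu}\,\|S^{-1}\Delta s\|\le\|\Theta^{1/2}(r_D-g)\|\le Cn\sqrt\mu+\sqrt E$. The bound on $X^{-1}\Delta x$ then follows from \eqref{third}.
\end{proof}

\section{Stopping criteria}
\label{sec_stop}

It remains to show that an early stopped solver keeps $t$ near zero throughout the first stage. The argument is about the whole Krylov subspace, which is why the choice of the stopping criterion does not matter.

\subsection{Krylov subspaces of graded systems}

Consider a symmetric system $Kv=f$ whose coordinates have levels $0,1,2,\dots$. Suppose that $K=D\hat KD$ and $f=D\hat f$, where $D$ is diagonal with entry $\rho^l$ at level $l$. Subscripts such as ${\le}l$ select the coordinates of the corresponding levels, and $\hat K_{\le l}$ is a principal submatrix. Assume that, for some $\Lambda\ge40$,
\begin{equation}\label{graded}
\|\hat K\|,\ \|\hat f\|\le\Lambda,\qquad \|(\hat K_{\le l})^{-1}\|\le\Lambda\ \ \forall l,\qquad I\preceq P\preceq\Lambda I,\qquad \rho\le\Lambda^{-6}.
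\end{equation}
A vector $v$ is said to have \emph{depth} $l$ if $\|v\|\le4\Lambda\|v_{\le l}\|$. In that case
\begin{equation}\label{depth}
\|(Dv)_{>l}\|\le\rho^{l+1}\|v\|\le4\Lambda\rho\,\|(Dv)_{\le l}\|.
\end{equation}
The lemma below shows that a Krylov solver advances by at most one level per iteration, and does not leave level $0$ before the residual can be made small.

\begin{lemma}\label{lem_graded}
Let \eqref{graded} hold.
\begin{enumerate}
\item[(a)] Suppose that each of the levels $1,\dots,j$ contains a coordinate whose row in $\hat K$ is zero off the diagonal and whose entry in $\hat f$ has modulus at least $1/\Lambda$. Then every $v\in\mathcal K_j$ has depth $j$.
\item[(b)] Suppose that $\|f-Kw\|\ge1/\Lambda$ for all $w\in\mathcal K_{j-1}$. Then every $v\in\mathcal K_j$ has depth $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are proved by induction on $j$, the case $j=0$ being trivial. Put $(l,l')=(j-1,j)$ in case (a) and $(l,l')=(0,0)$ in case (b). Let $v\in\mathcal K_j$ be scaled so that $q=Pv$ has norm $1$. Then $q=af-Kw$ for a scalar $a$ and a vector $w\in\mathcal K_{j-1}$, which has depth $l$ by induction. With $\hat w=Dw$,
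\begin{equation}\label{rows}
D^{-1}q=a\hat f-\hat K\hat w.
\end{equation}
The rows of level at most $l$, together with \eqref{depth}, give
\[
\|\hat w_{\le l}\|\le\Lambda\big(\rho^{-l}+\Lambda|a|+4\Lambda^2\rho\|\hat w_{\le l}\|\big).
\]
Therefore
\begin{equation}\label{wbound}
\|\hat w_{\le l}\|\le2\Lambda^2(|a|+\rho^{-l}),\qquad \|\hat w_{>l}\|\le8\Lambda^3\rho(|a|+\rho^{-l}).
\end{equation}
In case (a), the special row of level $j$ in \eqref{rows} gives
\[
|a|\le\Lambda\rho^{-j}+8\Lambda^5\rho(|a|+\rho^{-l}),
\]
so $|a|\le3\Lambda\rho^{-j}$. In case (b), if $a\ne0$ then $w/a$ has a residual of norm $1/|a|$, so $|a|\le\Lambda$.

In both cases $|a|+\rho^{-l}\le4\Lambda\rho^{-l'}$, and \eqref{wbound} gives $\|\hat w\|\le16\Lambda^3\rho^{-l'}$. The rows of level above $l'$ in \eqref{rows} now yield
\[
\|q_{>l'}\|\le\rho^{l'+1}\Lambda(|a|+\|\hat w\|)\le20\Lambda^4\rho\le\frac1{2\Lambda}\le\frac{\|v\|}2.
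\]
Every principal submatrix of $P$ has eigenvalues at least $1$. Hence the same rows of $Pv=q$ give $\|v_{>l'}\|\le\|q_{>l'}\|+\Lambda\|v_{\le l'}\|$. It follows that $\|v\|\le\frac12\|v\|+(\Lambda+1)\|v_{\le l'}\|$, so $v$ has depth $l'$.
\end{proof}

\subsection{Complexity analysis}

For the rest of Section~\ref{sec_stop}, fix an integer $T\ge n^3$ and put
\[
\Lambda=2^{10T},\qquad \rho=2^{-60T}.
\]
The entries of $\mathrm{LP}(d,L,\rho)$ then have $\mathcal O(nT)$ bits, and $\log(\mu^0/\varepsilon)=\mathcal O(nT)$. For $\zeta\ge4$, exact directions reach $\mu\le\varepsilon$ in $\mathcal O(n^3T)$ iterations.

Call an iterate \emph{regular} if $\mu>\bar\mu$, $|t|\le1/8$ and $x,s\le2^Te$. At such an iterate $\gamma\mu$ and $\sigma\mu$ exceed $2^{-T}$, and so
\begin{equation}\label{regular}
x_j,\ s_j,\ \sigma\mu/s_j\ge2^{-2T},\qquad 2^{-3T}\le\Theta_{jj}\le2^{3T}\qquad\forall j.
\end{equation}
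The systems \eqref{normal} and \eqref{augmented} are graded, the coordinates of $\Delta x$ having level $0$. The matrix $\hat K$ and the vector $\hat f$ are obtained by replacing $A,b$ with $\hat A,\hat b$. By \eqref{wellcond}, \eqref{resbound} and \eqref{regular}, their norms are at most $2^{4T}$. For the normal equations, $\hat K\succeq2^{-3T}I$. For the augmented system, eliminating $\Delta x$ gives $\|(\hat K_{\le l})^{-1}\|\le C2^{9T}$. Thus \eqref{graded} holds at every regular iterate, for every preconditioner with condition number at most $2^T$. By \eqref{depth}, a vector $v$ of depth at most $L$ then satisfies
\begin{equation}\label{frozen}
|\Delta t|\le2^{-49T}\|Dv\|.
\end{equation}

\begin{theorem}\label{thm_cg}
Consider a run of Algorithm~\ref{alg} on $\mathrm{LP}(d,L,2^{-60T})$ from $(\zeta e,0,\zeta e)$. Suppose that each direction of the first stage is obtained from \eqref{normal}--\eqref{complete} by at most $L=m-d-1$ CG iterations, started from zero, with a preconditioner of condition number at most $2^T$. The preconditioners and the stopping points may otherwise be chosen arbitrarily, and the later directions need only satisfy \eqref{third}. Then $\mu^k>\varepsilon$ for all $k\le2^d/C$.
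\end{theorem}
\begin{proof}
Consider a regular iterate. The row of $z_l$ in $\hat A\Theta\hat A^T$ is zero off the diagonal. Since $(r_D)_Z=0$, the corresponding entry of $\hat f$ is $\rho-\sigma\mu/s_j$, where $j$ is the column of the constraint $z_l\le\zeta$. By \eqref{regular}, its modulus is at least $2^{-3T}$. Hence Lemma~\ref{lem_graded}(a) applies, and $v=\Delta y$ satisfies \eqref{frozen}.

By \eqref{wellcond} and \eqref{regular}, $\|D\Delta y\|\le\|A^T\Delta y\|\le2^{2T}\sqrt E$, so $|\Delta t|\le2^{-47T}\sqrt E$. Combining \eqref{galerkin} with \eqref{energy} gives $E=f^T\Delta y\le Cn\sqrt{\mu E}$, that is, $E\le Cn^2\mu$. With \eqref{relative}, this shows that
\begin{equation}\label{healthy}
|\Delta t|\le2^{-T},\qquad \|X^{-1}\Delta x\|_\infty,\ \|S^{-1}\Delta s\|_\infty\le Cn.
\end{equation}

The starting point is regular. Suppose that the iterates $0,\dots,k$ are regular and $k<2^d$. By \eqref{armijo}, $\sum_{i\le k}\alpha_i\le1+100\log(\zeta^2/\bar\mu)\le Cn$. Therefore \eqref{healthy} gives
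\begin{equation}\label{growth}
|t^{k+1}|\le2^{d-T}\le1/8,\qquad x^{k+1},\ s^{k+1}\le2^{Cn^2}e\le2^Te.
\end{equation}
So iterate $k+1$ is either regular or satisfies the hypothesis of Lemma~\ref{lem_trap}. If the second case ever occurs, Lemma~\ref{lem_trap}(i) gives the result. Otherwise $\mu^k>\bar\mu>\varepsilon$ for all $k\le2^d$.
\end{proof}

With $T=n^3$, $\zeta=4$ and $L=99(d+1)$, one has $L=0.99m$ and $n=101d+100$. The exact method then needs $\mathcal O(n^6)$ iterations and the inexact one needs $2^{\Omega(n)}$. The bound remains superpolynomial as long as $d/\log n\to\infty$, so it is enough that each early solve stops a superlogarithmic number of iterations before the $m$-th.

\begin{remark}
The tiny rows of $A$ are not essential. Let $U=I-\frac2mee^T$, which is orthogonal, and replace $A,b$ by $UA,Ub$. Residual norms are unchanged, and a preconditioner $P$ for the new problem acts as $U^TPU$ does for the old one, so Theorem~\ref{thm_cg} still holds. The column of $A$ for the constraint $u_d\le1$ is a coordinate vector, hence every row of $UA$ has norm between $2/m$ and $\sqrt{10}$. By \eqref{growth}, the diagonal of $UHU^T$ has condition number at most $2^{Cn^2}\le2^T$ at all iterates used in the induction. On the rotated problem the theorem therefore covers the Jacobi preconditioner.
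\end{remark}

\subsection{Residual tests and convergence indicators}

The criteria in common use stop CG within $L$ iterations on these problems, because CG appears to converge very quickly.

\begin{lemma}\label{lem_fast}
Let $L\ge d+1$. Consider a regular iterate reached by directions of the form \eqref{complete}, and a preconditioner with condition number at most $2^T$. Then some CG iterate with index $j\le d+1$ satisfies
\[
\|\xi_j\|\le2^{-T}\min\big(\mu,\ \|r_P\|,\ \|f\|\big).
\]
\end{lemma}
\begin{proof}
Assume that $\xi_0,\dots,\xi_{d+1}$ are nonzero, as otherwise there is nothing to prove. Let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of $P^{-1}H$. The coordinates of level at least $2$ span a subspace of codimension $d+1$, so $\nu_{d+2}\le\Lambda\rho^4$ by the Courant--Fischer theorem.

The polynomial $\prod_{i\le d+1}(1-\nu/\nu_i)$ vanishes at $\nu_1,\dots,\nu_{d+1}$ and lies in $[0,1]$ at the other eigenvalues. It is the residual polynomial of a vector in $\mathcal K_{d+1}$, whose residual $\xi$ therefore satisfies
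\[
\xi^TP^{-1}\xi\le\nu_{d+2}\,f^TH^{-1}f=\nu_{d+2}\,\hat f^T\hat K^{-1}\hat f\le\Lambda^4\rho^4.
\]
Now $\xi$ is an affine combination of the $P^{-1}$-orthogonal vectors $\xi_0,\dots,\xi_{d+1}$. Hence one of them has $\xi_j^TP^{-1}\xi_j\le(d+2)\Lambda^4\rho^4$, and so $\|\xi_j\|\le2^{-39T}\rho$.

The level $1$ entries of $r_P$ and $f$ are $\rho(\rho-x_i)$ and $\rho(\rho-\sigma\mu/s_i)$, where $i$ is the column of $z_1\le\zeta$. By \eqref{regular}, each of $\mu$, $\|r_P\|$ and $\|f\|$ is at least $2^{-3T}\rho$.
\end{proof}

\begin{corollary}\label{cor_tests}
Let $L=d+1$ and $T=n^3$, and let CG be started from zero with preconditioners of condition number at most $2^T$. The conclusion of Theorem~\ref{thm_cg} holds if, in the first stage, CG is stopped no later than the first iterate that passes one of these tests:
\begin{enumerate}
\item[(a)] $\|\xi\|\le\tau\mu$, $\|\xi\|\le\tau\|r_P\|$ or $\|\xi\|\le\tau\|f\|$, with a possibly varying tolerance $\tau\ge2^{-T}$;
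\item[(b)] the criterion \eqref{zgtest}, with $M\ge Cn$ and $\omega\le1-2^{-T}$.
\end{enumerate}
Moreover, let Algorithm IPM-I use the first accepted CG iterate, with $Cn\le M\le2^{d/3}$ and $\omega\le1-2^{-T}$. For large $d$, it reaches a point with $\mu>\varepsilon$ at which no CG iterate is accepted, not even the exact direction.
\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm_cg} uses the bound on the number of CG iterations only at regular iterates. There, the CG iterate of Lemma~\ref{lem_fast} has index at most $L$ and passes (a). It also passes (b) for every $\alpha\in[0,1]$, by \eqref{newres} and \eqref{healthy}. This proves the first statement.

If IPM-I accepted a direction at every point with $\mu>\varepsilon$, it would reach $\mu\le\varepsilon$ in $\mathcal O(M^2n^4)$ iterations. For large $d$ this is fewer than $2^d/C$, a contradiction.
\end{proof}

For large $d$, case (a) includes fixed tolerances and tolerances proportional to any fixed power of $\mu$. It also includes the practical criterion of \cite{zg}, which stops when the indicators stagnate or a relative residual test is passed. Notice that under \eqref{zgtest} the first stage looks entirely normal: by \eqref{healthy} its stepsizes are $\Omega(n^{-2})$, and it ends after $\mathcal O(n^3)$ iterations.

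\subsection{MINRES for the augmented system}

\begin{theorem}\label{thm_minres}
Consider a run of Algorithm~\ref{alg} on $\mathrm{LP}(d,0,2^{-60T})$ from $(\zeta e,0,\zeta e)$. Suppose that each direction of the first stage is obtained by MINRES applied to \eqref{augmented}, started from zero, with a preconditioner of condition number at most $2^T$, and stopped no later than the first iterate with $\|\xi_j\|\le2^{-T}$. Suppose also that $x,s\le2^Te$ up to and including the first iterate with $\mu\le\bar\mu$. Then $\mu^k>\varepsilon$ for all $k\le2^d/C$.
\end{theorem}
\begin{proof}
At a regular iterate, let MINRES stop at index $j\ge1$, so that $\|\xi_{j-1}\|>2^{-T}$. Since MINRES minimizes the $P^{-1}$-norm of the residual, every $w\in\mathcal K_{j-1}$ has a residual of norm at least $2^{-T/2}\|\xi_{j-1}\|\ge1/\Lambda$. By Lemma~\ref{lem_graded}(b), $v=(\Delta x,\Delta y)$ satisfies \eqref{frozen}. This is trivially true for $j=0$ as well.

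The vector $\alpha_kDv$ is the difference of two consecutive values of $(x,u,z)$. By \eqref{wellcond}, $\|(u,z)\|\le\|c-s-r_D\|$, so this difference has norm at most $2^{2T}$. Hence $|t^{k+1}-t^k|\le2^{-T}$, and the proof ends as that of Theorem~\ref{thm_cg}.
\end{proof}

\begin{remark}
By \eqref{third} and positivity, one step multiplies each $x_j$ and $s_j$ by at most $2+1/\gamma$. The boundedness assumption therefore holds whenever the first stage lasts at most $T/C$ iterations. Since $\log(\mu^0/\bar\mu)=\mathcal O(n)$ and $T$ may be any large power of $n$, an iteration bound polynomial in $n$ and in the number of digits of accuracy is excluded even without that assumption.
\end{remark}

\section{Dependence on the accuracy}
\label{sec_sharp}

This section considers the test $\|\xi\|\le\eta\mu$, with a fixed $\eta>0$. For CG without preconditioning, a much milder scaling is enough.

\begin{theorem}\label{thm_lower}
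Let $L=0$, $\zeta\le4$ and $\rho=\bar\mu/n^2$, so that $n=2d+1$ and $\varepsilon=4^{-d}n^{-4}$. Consider a run on $\mathrm{LP}(d,0,\rho)$ whose directions all have the form \eqref{complete}. Suppose that, in the first stage, $\Delta y$ is computed by unpreconditioned CG, started from zero and stopped no later than the first iterate with $\|\xi_j\|\le\eta\mu$. Then reaching $\mu\le\varepsilon$ takes at least
\[
\frac{4^d}{Cn^2}\ \ge\ \frac1{C\varepsilon\log_2^6(1/\varepsilon)}
\]
iterations.
\end{theorem}
\begin{proof}
Consider a first stage iterate with $|t|\le1/8$, and let $\Delta y=v_j$. For $i<j$, the projection property of CG gives $\xi_i^Tv_j=f^Tv_j-f^Tv_i\in[0,E]$. Expanding $v_j$ in the orthogonal basis $\xi_0,\dots,\xi_{j-1}$, as in \cite{hs},
\[
\|\Delta y\|^2=\sum_{i<j}\frac{(\xi_i^Tv_j)^2}{\|\xi_i\|^2}\le\frac{nE^2}{\eta^2\mu^2},\qquad\text{so}\qquad |\Delta t|\le\frac{\rho\sqrt n\,E}{\eta\mu}\le\frac{E}{\eta n^{3/2}}.
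\]
By \eqref{galerkin} and \eqref{energy}, $E\le E/2+Cn\sqrt{\mu E}$, hence $E\le Cn^2\mu$. Substituting back,
\[
|\Delta t|\le C\rho n^{5/2}\le4^{-d}/8.
\]
Thus the first stage either lasts more than $4^d$ iterations or ends with $|t|\le1/8$. In the second case Lemma~\ref{lem_trap}(ii) applies, with $\log(\mu^0/\varepsilon)\le Cn$. The inequality in the statement follows from $n\le\log_2(1/\varepsilon)$.
\end{proof}

\begin{remark}
On these problems, the proof of Lemma~\ref{lem_energy} gives $s\le16e$ and $e^Tx\le Cn$ as long as $|t|\le1/4$. Suppose that the first stage lasts at most $4^d$ iterations and that the run reaches $\mu\le\varepsilon$. By \eqref{length} and \eqref{armijo}, one of these bounded iterates then has a direction with $\|S^{-1}\Delta s\|_\infty\ge2^d/(Cn)$, even if exact directions are used after the first stage. The estimate $M=\mathcal O(n^3)$, derived in \cite{zg} for bounded iterates, contains a constant that grows as a power of $1/\varepsilon$. This example shows that such a dependence cannot be removed.
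\end{remark}

The matching upper bound holds for every LP and every preconditioner, and requires no bound on the iterates.

\begin{theorem}\label{thm_upper}
Consider an LP with a dual optimal solution $y^*$, and a starting point with $r_D^0=0$. Let $\sigma_k\le1/2$ and $\eta\le\sigma_{\min}\beta\|r_P^0\|/(2\mu^0)$. Suppose that each direction is given by \eqref{complete} and by a CG iterate, started from zero with any preconditioner, such that $\|\xi\|\le\eta\mu$. If the largest admissible stepsizes are taken, then
\[
\mu^k\le C\,\frac{n\mu^0+b^Ty^*-b^Ty^0}{k}\qquad\text{for all }k\ge1.
\]
\end{theorem}
\begin{proof}
All iterates are dual feasible, so $\Delta s=-A^T\Delta y$ and $E=\|\Theta^{1/2}\Delta s\|^2$. By \eqref{galerkin} and \eqref{normal},
\[
E=b^T\Delta y+\sigma\mu\,e^TS^{-1}\Delta s\le b^T\Delta y+\sqrt{n\mu E/\gamma},\qquad\text{so}\qquad E\le2b^T\Delta y+n\mu/\gamma.
\]
Let $W=\sum_j|\Delta x_j\Delta s_j|$. From \eqref{third} and \eqref{rmu},
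\[
W\le\big(\sqrt{2n\mu/\gamma}+\sqrt E\big)\sqrt E\le2E+n\mu/\gamma\le4b^T\Delta y+3n\mu/\gamma.
\]
Put $\kappa=\sigma_{\min}(1-\gamma)/2$, and take $\alpha\in[0,1]$ with $\alpha W\le\kappa\mu$. Then
\[
x_j(\alpha)s_j(\alpha)\ge(1-\alpha)\gamma\mu+\alpha(\sigma-\kappa)\mu,\qquad |\mu(\alpha)-(1-\alpha+\alpha\sigma)\mu|\le\alpha\kappa\mu.
\]
These bounds give \eqref{armijo} and $x_j(\alpha)s_j(\alpha)\ge\gamma\mu(\alpha)>0$, and positivity follows by continuity. By \eqref{newres} and the choice of $\eta$,
\[
\|r_P(\alpha)\|\le(1-\alpha+\alpha\sigma/2)\,\beta\|r_P^0\|\mu/\mu^0\le\beta\|r_P^0\|\mu(\alpha)/\mu^0.
\]
Hence every such $\alpha$ is admissible, and either $\alpha_k=1$ or $\alpha_kW\ge\kappa\mu^k$. In both cases
\[
\kappa\mu^k\le\alpha_k(\mu^k+W)\le4b^T(y^{k+1}-y^k)+\frac{400n}\gamma(\mu^k-\mu^{k+1}),
\]
where \eqref{armijo} was used for the last term. Summing over the iterations gives the result, because $b^Ty^k\le b^Ty^*$ and $\mu^k$ is nonincreasing.
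\end{proof}

For $\zeta=1$, the problems of Theorem~\ref{thm_lower} have $r_D^0=0$, $\mu^0=1$, $b^Ty^*\le1$ and $\|r_P^0\|\ge\sqrt{d-1}$. Both theorems then apply to the method that stops CG at the first iterate with $\|\xi_j\|\le\eta\mu$, uses $\sigma_k\le1/2$ and takes the largest admissible stepsizes. Its iteration count on this family is $1/\varepsilon$, up to logarithmic factors.

\section{Conclusion}

Errors made by a Krylov solver in the early iterations of the standard infeasible IPM can take exponentially many iterations to correct. For CG started from zero, with preconditioners of condition number at most $2^{n^3}$, no stopping criterion avoids this unless it sometimes runs the solver almost to finite termination. Neither the residual nor the indicators in \eqref{zgtest} reveal the problem while it is being created, and the constant $M$ in that criterion cannot be taken to be $n^q$ with $q>1$. With a tolerance proportional to $\mu$, unpreconditioned CG and a dual feasible start, the worst-case dependence on the accuracy changes from $\log(1/\varepsilon)$ to essentially $1/\varepsilon$.

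These results do not contradict the savings observed in \cite{zg}. They show that a polynomial guarantee for early stopping needs an ingredient other than the criterion itself. Possibilities that lie outside the lower bounds include preconditioners that capture the small singular values of $A$ \cite{aljeiroudi,monteiro_oneal}, regularization \cite{cipolla,cornelis}, a starting point comparable in size to $y^*$, and outer iterations that are allowed to increase $\mu$.

\end{document}
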